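\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ll}{\mathscr{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmin}{\tau_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On the global convergence of Sinkhorn-EM\\ with an estimated variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Sinkhorn-EM, the EM-type algorithm for the entropic optimal transport loss, converges globally when it fits many equally weighted Gaussian components, estimates their common variance, and takes damped steps. The data may come from any distribution with finite Fisher information and fourth moment, in any dimension. This includes every Gaussian mixture, with no condition on weights or separation. From a random start, the algorithm reaches Kullback--Leibler error $\eps$ with numbers of components, iterations and samples that are polynomial in the radius of the data. The exponent depends on $\eps$, the dimension, and the number and spread of the true clusters. This holds even though the loss can have strict spurious local minima however many components are fitted, and even though EM for the same model can fail forever. The reason is a conservation law: together, the transport constraint and the variance update prevent the iteration from contracting volume in the space of natural parameters, while badly fitting, nearly stationary configurations occupy an exponentially small volume.
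\end{abstract}

\section{Introduction}

Model-based clustering describes data by a mixture of simple distributions, usually fitted by maximum likelihood with the EM algorithm \citep{dempster}. Its main computational difficulty is nonconvexity. Three Gaussian components already give the log-likelihood arbitrarily bad local optima, and randomly initialized EM is attracted to such points \citep{jin}.

\citet{mena26} proposed to minimize instead a loss $\Ll$ based on entropic optimal transport. The associated algorithm, Sinkhorn-EM (SEM), forces each fitted component to receive exactly its prescribed share of the data. He showed that this excludes one type of bad stationary point for separated mixtures with equal weights and known variance, and he found large empirical gains, also when variances are estimated. The central question was left open: does SEM reach a global optimum? He also pointed out that his landscape results concern only the population loss, and that the empirical gains disappear when the true weights are far from uniform.

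We answer this question for the over-parameterized model. Fit $K$ Gaussian components with weights $1/K$, where $K$ is large, estimate their common variance, and damp the updates. Then SEM drives the loss to within any prescribed $\eps$ of its smallest possible value, from all starting points outside a set of exponentially small volume (Theorem~\ref{thm:main}). The true weights are arbitrary, the clusters may overlap and need not be Gaussian, and the algorithm may be run on a finite sample. The initial centers need not cover the data. No noise is injected along the way, and no component is reweighted, split or replaced.

One cannot prove this by excluding spurious local minima, because they exist (Proposition~\ref{prop:bad}). We show instead that their basins are negligible. To first order, an SEM step stretches the neighborhood of a center by the covariance of the data assigned to it, divided by the estimated variance. The estimated variance is exactly the average eigenvalue of these covariances. Contraction near some centers is therefore balanced by expansion near others, and the centers cannot collapse onto a thin set. But centers that are not concentrated on a thin set can be nearly stationary only if the fit is good.

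Section~\ref{sec:loss} collects the properties of the loss that we need. Section~\ref{sec:alg} describes the algorithm and states the main theorem. Section~\ref{sec:dyn} states the two results behind it. Section~\ref{sec:stat} examines the local minima, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\subsection{Related Work}

The link between entropic optimal transport and maximum likelihood deconvolution is due to \citet{rigollet}. Convergence of SEM to the true parameter is known for a symmetric two-component model, in the population \citep{mena20,mena26} and, from a warm start, in finite samples \citep{gonzalez}.

For the likelihood, \citet{xu18} found that estimating a known parameter, in their case the weights, can remove bad optima. \citet{balanov} extended this to any number of components on the line: population EM with free weights converges globally, although the time and sample size needed to escape a saddle can be exponential in the squared separation. In higher dimension, \citet{zhou} proved global convergence of over-parameterized gradient EM for well-separated mixtures. \citet{zhang} showed that separation is necessary for such schemes in high dimension, and asked whether heavier over-parameterization permits a weaker condition. For SEM we remove the condition entirely.

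Closest to our setting are particle methods for the nonparametric maximum likelihood estimator. With reweighting and an initial measure of full support, hence infinitely many particles, these converge globally \citep{yan,wang}. However, \citet{wang} also show that, at fixed variance, moving the particles without reweighting them can fail in the plane, even from a Gaussian initial measure. General guarantees for particle descent rely on homogeneity \citep{chizat}, noise \citep{mei} or birth and death \citep{rotskoff}. Our theorem uses finitely many particles of fixed weight and none of these devices.

Several ingredients have precedents. The comparison of a cluster's covariance with the temperature is the splitting criterion of deterministic annealing \citep{rose}. Vanishing Hessian traces are used to exclude local minima by \citet{panigrahy}. \citet{lee} pull small sets back through an invertible iteration to avoid saddles, and \citet{haggbom} bound log-Jacobians to control the entropy lost by a mean-field descent. Our stability bound is a gluing argument as in \citet{eckstein}, our Fisher information bound is related to the covariance inequalities of \citet{chewi}, and we use an elementary sublevel set estimate of van der Corput type \citep{carbery}. To our knowledge, the conservation law for SEM and the convergence theorem derived from it are new.

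\subsection{Preliminaries}

For centers $\theta=(\theta_1,\dots,\theta_K)\in(\RR^d)^K$ and a variance $\tau>0$, the fitted model is
\begin{equation}\label{eq:model}
Q_{\theta,\tau}=\frac1K\sum_{k=1}^K\cN(\theta_k,\tau I_d).
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\theta\|^2=K^{-1}\sum_k|\theta_k|^2$. Relative entropy is $H(\cdot|\cdot)$, differential entropy is $h$, mutual information is $I(\cdot\,;\cdot)$, the quadratic Wasserstein distance is $W_2$, and Lebesgue measure is $\vol$. The Fisher information of a law $P$ with density $f$ is $J(P)=4\int|\nabla\sqrt f|^2$. The symbol $c_d$ denotes constants that depend only on $d$.

\begin{definition}
For an integer $K_*\ge1$ and $b\ge1$, let $\cQ(K_*,b)$ be the set of laws $Q_*$ on $\RR^d$ such that, for some points $x_1,\dots,x_{K_*}$,
\[
J(Q_*)\le d\qquad\text{and}\qquad \EE_{Q_*}\min_j|Y-x_j|^2\le b .
\]
\end{definition}

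The first condition fixes the unit of length. After rescaling, every law with finite Fisher information and variance lies in $\cQ(1,b)$ for some $b$. Taking $K_*>1$ lets $b$ measure the spread within clusters rather than the distance between them. In particular, by convexity of $J$, every mixture of $K_*$ Gaussians with covariances between $I_d$ and $\lambda I_d$ lies in $\cQ(K_*,\lambda d)$, whatever its means and weights.

We distinguish the true law $Q_*$ from the input $Q$ of the algorithm. The input is $Q_*$ in the population case and the empirical measure $Q_n$ in the sample case. It always has a finite second moment and is not a point mass.

\section{The entropic optimal transport loss $\Ll(\theta,\tau)$}\label{sec:loss}

For the model \eqref{eq:model}, the loss of \citet{mena26} is
\begin{equation}\label{eq:loss}
\Ll_Q(\theta,\tau)=\frac d2\log(2\pi\tau)+G_Q(\theta,\tau),\qquad
G_Q(\theta,\tau)=\min\Big\{\frac{\EE|Y-\theta_Z|^2}{2\tau}+I(Z;Y)\Big\}.
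\end{equation}
The minimum is over couplings of $Y\sim Q$ with a label $Z$ that is uniform on $[K]=\{1,\dots,K\}$. Under the optimal coupling, let $Q_k$ be the law of $Y$ given $Z=k$. We call it the $k$th \emph{cell}, and denote its mean by $m_k$ and its covariance by $\Sigma_k$. Then $Q=K^{-1}\sum_kQ_k$. We set
\[
v=\frac1{Kd}\sum_k\tr\Sigma_k,\qquad u=\frac1d\,\EE|Y-\theta_Z|^2=v+\frac{\|m-\theta\|^2}d .
\]

We measure error by the excess population loss. In terms of the cells of $Q_*$,
\begin{equation}\label{eq:excess}
\Ex(\theta,\tau):=\Ll_{Q_*}(\theta,\tau)-h(Q_*)=\frac1K\sum_kH\big(Q_k|\cN(\theta_k,\tau I_d)\big)\ \ge\ H(Q_*|Q_{\theta,\tau})\ \ge\ 0,
\end{equation}
where the first inequality is convexity of relative entropy. Thus a point with $\Ex\le\eps$ is $\eps$-optimal both for the transport loss and for the log-likelihood.

Since both marginals are fixed, the optimal coupling depends on $(\theta,\tau)$ only through the \emph{natural parameters} $\xi_k=\theta_k/\tau$. The semi-dual problem is
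\begin{equation}\label{eq:Phi}
\Phi(\xi)=\min_{\omega\in\RR^K}\Big\{\EE_Q\log\Big(\frac1K\sum_ke^{\omega_k+\langle\xi_k,Y\rangle}\Big)-\frac1K\sum_k\omega_k\Big\}.
\end{equation}

\begin{proposition}\label{prop:L}
The following statements hold.
\begin{itemize}
\item[(a)] The responsibilities $\Psi_k(y)=\mathbb P(Z=k|Y=y)$ are proportional to $e^{\omega_k+\langle\xi_k,y\rangle}$, where $\omega$ solves \eqref{eq:Phi}, and
\begin{equation}\label{eq:GPhi}
G_Q(\theta,\tau)=\frac{\EE_Q|Y|^2+\|\theta\|^2}{2\tau}-\Phi(\theta/\tau).
\end{equation}
The function $\Phi$ is convex and $C^2$, and $m=K\nabla\Phi$. The matrix $M=K\nabla^2\Phi$ satisfies
\begin{equation}\label{eq:M}
x^\top Mx=\min_{\psi\in L^2(Q)}\sum_k\Var_{Q_k}\big(\langle x_k,Y\rangle-\psi(Y)\big),\qquad x\in(\RR^d)^K.
\end{equation}
\item[(b)] If $\EE_Q|Y|^2\le\kappa^2$, $\|\theta\|\le\kappa$ and $W_2(Q,Q_*)\le\kappa$, then
$|\Ll_Q-\Ll_{Q_*}|(\theta,\tau)\le3\kappa W_2(Q,Q_*)/\tau$.
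\item[(c)] If $Q=Q_*\in\cQ(K_*,b)$, then $\Ex(\theta,\tau)\le d\tau/2+d(u/\tau-1)$.
\item[(d)] If $Q_*\in\cQ(K_*,b)$ and $W_2(Q_*,Q_{\theta,\tau})\le\gamma\sqrt\tau$ with $\gamma\le1/(6K_*)$, then $\tau\le36K_*^2b$ and $\Ex(\theta,\tau)\le8\gamma K_*\sqrt{bd}$.
\end{itemize}
\end{proposition}

Part (c) will keep the variance away from zero for as long as the fit is poor. Part (d) says that it suffices to match the data at the resolution of the fitted components.

\section{Algorithmic aspects: damped Sinkhorn-EM}\label{sec:alg}

The E-step of SEM computes the optimal coupling in \eqref{eq:loss}. With unknown common variance, the M-step returns $(m,v)$. We move a fraction $\eta\in(0,1]$ of the way there in natural parameters:
\begin{equation}\label{eq:sem}
\frac1{\tau^{t+1}}=\frac{1-\eta}{\tau^t}+\frac\eta{v^t},\qquad
\frac{\theta^{t+1}}{\tau^{t+1}}=(1-\eta)\frac{\theta^t}{\tau^t}+\eta\,\frac{m^t}{v^t}.
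\end{equation}
The choice $\eta=1$ is ordinary SEM. We measure the distance from stationarity by
\[
\Delta=\frac{\|m-\theta\|^2}{2\tau}+\frac d2\Big(\frac v\tau-1-\log\frac v\tau\Big)\ge0 .
\]

\begin{proposition}\label{prop:descent}
The iterates \eqref{eq:sem} satisfy
\begin{align}
\Ll_Q(\theta^{t+1},\tau^{t+1})&\le\Ll_Q(\theta^t,\tau^t)-\eta\Delta^t,\label{eq:descent}\\
G_Q(\theta^{t+1},\tau^{t+1})&\le G_Q(\theta^t,\tau^t)+\frac{\eta d}2\Big(1-\frac{u^t}{\tau^t}\Big).\label{eq:Gstep}
\end{align}
\end{proposition}

Our main result covers the population and sample cases at once.

\begin{theorem}[Global convergence]\label{thm:main}
For all $d,K_*,b$ and $\eps\in(0,1)$ there is a constant $C=C(d,K_*,b,\eps)$ with the following property. Let $Q_*\in\cQ(K_*,b)$ and $\kappa\ge2$, and suppose that
\[
\EE_Q|Y|^4\le\kappa^4,\qquad W_2(Q,Q_*)\le\kappa^{-C},\qquad K\ge\kappa^C,\qquad 0<\eta\le\kappa^{-C}.
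\]
Fix $\tau^0\in[\kappa^{-2},\kappa^2]$ and put
\[
\Omega=\{\theta:\ \|\theta\|\le\kappa,\ \Ex(\theta,\tau^0)\le d\log\kappa\},\qquad \tmin=\frac\eps{400\,d\,\kappa^4}.
\]
Then for every $\theta^0\in\Omega$ outside a set of Lebesgue measure at most $\kappa^{-dK}$, there is a time $t_0\le\kappa^C/\eta$ such that $\tau^t\ge\tmin$ for all $t\le t_0$, and
\[
\Ex(\theta^t,\tau^t)\le\eps\qquad\text{for every $t\ge t_0$ with $\tau^t\ge\tmin$}.
\]
If $Q=Q_*$, this bound holds for every $t\ge t_0$.
\end{theorem}

The set $\Omega$ is not a warm-start condition. The independent coupling and the bound $h(Q_*)\ge\frac d2\log(2\pi e)$ from Appendix~\ref{app:prelim} give
\begin{equation}\label{eq:init}
\Ex(\theta,\tau)\le\frac{\big((\EE_{Q_*}|Y|^2)^{1/2}+\|\theta\|\big)^2}{2\tau}+\frac d2\log\frac\tau e .
\end{equation}
So any ball $\{\|\theta\|\le R\}$ lies in $\Omega$ once $\kappa$ is large, uniformly in $K$. For instance, one may take an adversarial configuration and perturb each coordinate once, uniformly over an interval of length $\rho$. If $\kappa\ge2/\rho$ is large enough for the perturbed points to lie in $\Omega$, the failure probability is at most $2^{-dK}$.

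The following consequence uses a start that ignores the data.

\begin{corollary}\label{cor:sample}
Let $Q_*\in\cQ(K_*,b)$ with $\EE_{Q_*}|Y|^4\le R^4$, where $R\ge2$, and let $\eps,\delta\in(0,1)$. Define $\tmin$ with $\kappa=3\sqrt d\,R/\delta$. There is $C=C(d,K_*,b,\eps)$ such that the following holds whenever $K$, $n$ and $1/\eta$ are at least $(R/\delta)^C$. Draw the $\theta_k^0$ independently and uniformly from $[0,1]^d$ and set $\tau^0=R^2$. Run \eqref{eq:sem} on $n$ i.i.d.\ observations for at least $(R/\delta)^C/\eta$ steps, and let $(\hat\theta,\hat\tau)$ be the last iterate with variance at least $\tmin$. Then, with probability at least $1-\delta$,
\[
H(Q_*|Q_{\hat\theta,\hat\tau})\le\Ex(\hat\theta,\hat\tau)\le\eps .
\]
\end{corollary}

\subsection{The Gaussian Mixture Model}

For Gaussian mixtures with a given number of components and bounded covariance ratios, the exponent $C$ does not depend on the means or the weights. Overlap and imbalance therefore cost nothing, and distant clusters cost a polynomial factor.

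The next proposition shows that the transport constraint is needed for this, and that $K$ must grow polynomially with $R$. By EM for the model \eqref{eq:model} we mean the recursion \eqref{eq:sem} with the usual responsibilities $\Psi_k(y)\propto e^{-|y-\theta_k|^2/2\tau}$, cells $Q_k\propto\Psi_kQ$, and the usual variance update $v=d^{-1}\sum_k(\EE_Q\Psi_k)\tr\Sigma_k$. The weights stay equal to $1/K$.

\begin{proposition}\label{prop:em}
Let $d=1$, $R\ge100$, $r=R/100$ and $Q_*=\alpha\cN(-R,1)+(1-\alpha)\cN(R,1)$.
\begin{itemize}
\item[(a)] Let $\alpha=1/2$ and let $K$ be any multiple of $4$. Start with $K/4$ centers within distance $r$ of $-R$, the others within distance $r$ of $R$, and $\tau^0=r^2$. With probability at least $1-2ne^{-r^2/2}-2e^{-n/18}$ over the sample, EM on $Q_n$ satisfies $H(Q_*|Q_{\theta^t,\tau^t})\ge1/10$ for every $t$ and every $\eta\in(0,1]$.
\item[(b)] If $K<R^2/400$, there is $\alpha\in[1/4,3/4]$ for which $\Ex(\theta,\tau)>1/288$ at every $(\theta,\tau)$.
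\end{itemize}
\end{proposition}

The starting points in (a) have volume at least one. By \eqref{eq:init}, they lie in $\Omega$ when $\kappa$ is a large enough constant multiple of $R$. So for large $R$, with $K$, $n$ and $1/\eta$ suitable powers of $R$, SEM succeeds and EM fails with high probability on the same data from the same random start.

\section{Analysis of the Sinkhorn-EM dynamics}\label{sec:dyn}

Since $m$ and $v$ are functions of $\xi$, the natural parameters follow the autonomous recursion
\[
\xi^{t+1}=F(\xi^t),\qquad F(\xi)=(1-\eta)\xi+\eta\,\frac{m(\xi)}{v(\xi)} .
\]
Write the Jacobian of $m$ as $M=\Sigma-\Gamma$, where $\Sigma$ is block diagonal with blocks $\Sigma_k$. Taking $\psi=0$ in \eqref{eq:M} shows that $0\preceq\Gamma\preceq\Sigma$. The matrix $\Gamma$ accounts for the effect of moving a center on the transport potentials. If we neglect it, along with the derivative of $v$, then to first order in $\eta$ the log-determinant of $DF$ is
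\[
\eta\Big(\frac1v\sum_k\tr\Sigma_k-Kd\Big)=0 .
\]
This cancellation needs both features of the algorithm. With a fixed variance, $v$ would be replaced by a constant. With EM, $v$ would weight the cells by their masses, whereas the trace weights them equally. The next theorem controls the neglected terms.

\begin{theorem}[Volume is almost never lost]\label{thm:volume}
Let $\eta\le1/2$. The map $F$ is a $C^1$ diffeomorphism of $(\RR^d)^K$. If $B\ge1$, $\EE_Q|Y|^4\le B^4$ and $\|\xi\|\le B$, then
\begin{align}
\frac1K\tr\Gamma(\xi)&\le c_dB^3K^{-1/(2d+3)},\label{eq:trace}\\
\frac1K\log\det DF(\xi)&\ge-\eta\Big(\frac{c_dB^3K^{-1/(2d+3)}}{v(\xi)}+\frac{2\eta B^4}{v(\xi)^2}\Big).\label{eq:logdet}
\end{align}
\end{theorem}

These bounds require no spectral gap for the transport problem. This matters, because the gap is exponentially small when clusters are far apart.

The second ingredient describes the configurations at which the algorithm can stall.

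\begin{definition}
A configuration $\xi$ is \emph{$(p,L,s,V)$-clumped} if there is $S\subseteq[K]$ with $|S|\ge pK$ such that $|\xi_k|\le L$ for $k\in S$, and the union of the closed balls $B(\xi_k,s)$, $k\in S$, has volume at most $V$.
\end{definition}

This includes concentration near a few points, and also near a curve or a hypersurface.

\begin{theorem}[Nearly stationary points are clumped or fit well]\label{thm:rigid}
For all $d$, $p\in(0,1/3)$ and $a>0$ there is $C_1=C_1(d,p,a)$ with the following property. Suppose that $A\ge2$, $\tau\in[A^{-1},A]$, $\|\xi\|\le A$ and $\Delta\le A^{-C_1}$. Then either $\xi$ is $(p,A/\sqrt p,A^{-C_1},A^{-a})$-clumped, or
\[
W_2^2(Q,Q_{\theta,\tau})\le17\,p\,d\,\tau .
\]
\end{theorem}

The idea is that all cells belong to one exponential family. Near stationarity, its mean map is close to the linear map $z\mapsto\tau z$ at most of the points $\xi_k$. If these points are not clumped, the derivatives of the two maps are also close. These derivatives are cumulants, so most cells are nearly Gaussian.

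Theorem~\ref{thm:main} follows by combining the two results. By \eqref{eq:descent}, most iterates of a long run are nearly stationary. If the fit stays poor, they are clumped. Clumped configurations have a volume that is exponentially small in $K$, and by Theorem~\ref{thm:volume} so do the starting points that lead to them.

\section{On stationary points}\label{sec:stat}

In this section $Q=Q_*$. We first show that adding components does not remove the spurious local minima.

\begin{proposition}\label{prop:bad}
Let $d\ge2$, $R>0$ and $s=1+R^2$. For any $K$, take distinct points $z_1,\dots,z_K$ in the unit ball of $\RR^{d-1}$ and let
\[
Q_*=\Big(\tfrac12\cN(-R,1)+\tfrac12\cN(R,1)\Big)\otimes\frac1K\sum_k\cN(z_k,sI_{d-1}).
\]
Then $\theta_k=(0,z_k)$, $\tau=s$ is a local minimum of $\Ll_{Q_*}$ with positive definite Hessian, and $\Ex(\theta,\tau)\ge\log(R/2)$.
\end{proposition}

These laws lie in $\cQ(1,ds+1)$ and their fourth moments are bounded uniformly in $K$. Hence Theorem~\ref{thm:main} applies to them. For large $K$ the minimum is spurious, and a single perturbation of any fixed size lets damped SEM escape from it with high probability.

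In this example each cell merges two clusters, yet has exactly the fitted covariance. Part (a) below shows that every local minimum has approximately this covariance property, unless its variance is small. In the latter case it is nearly optimal by Proposition~\ref{prop:L}(c). Part (b) shows that a vanishing change in the loss removes all bad minima.

\begin{proposition}\label{prop:landscape}
Let $J(Q_*)\le d$ and $\EE_{Q_*}|Y|^4\le\kappa^4$, with $\kappa\ge1$.
\begin{itemize}
\item[(a)] At every local minimum of $\Ll_{Q_*}$, with $\|\cdot\|_1$ the trace norm,
\[
\frac1K\sum_k\|\Sigma_k-\tau I_d\|_1\le c_d\,\kappa^3\max(1,\tau^{-3})\,K^{-1/(2d+3)} .
\]
\item[(b)] Let $\delta=K^{-1/(10d+15)}$. At every local minimum of $\Ll_{Q_*}(\theta,\tau)+\frac{d\delta}2\log\tau$, both $\Ex(\theta,\tau)$ and $\tau$ are at most $c_d\kappa^3\delta$.
\end{itemize}
\end{proposition}

The penalty in (b) works by forcing the variance towards zero as $K$ grows. Theorem~\ref{thm:main} uses no penalty, and it reaches accuracy $\eps$ at a variance bounded below independently of $K$.

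\section{Discussion and future directions}\label{sec:disc}

Local optima are usually studied by asking whether they exist. For the entropic optimal transport loss with an estimated variance they do exist, but the volume of their basins is negligible once enough components are fitted. The argument uses almost nothing about the data, which is why it tolerates unequal weights, overlap, misspecification and sampling error together.

The result has three limitations. First, it requires damping. The term of order $\eta^2$ in \eqref{eq:logdet} accumulates over time, and we do not know whether the theorem holds for $\eta=1$. Second, we have not computed the exponent $C$, and the value given by our proof is very large. The theorem explains the behavior of a local algorithm. It does not improve the complexity of learning mixtures, and it says nothing about $K=K_*$.

Third, the guarantee concerns the loss and the fitted distribution. If $Q_*=P_**\cN(0,I_d)$, then for every $\tau\le1$ the mixing measure $P_**\cN(0,(1-\tau)I_d)$ fits exactly. Each true cluster is thus represented by a cloud of fitted centers, and the loss does not determine the width of these clouds. The conservation law suggests that a more concentrated start gives narrower clouds. Proving this would yield direct recovery of the true centers and weights.

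\clearpage
\section*{Supplementary materials}
\appendix

\section{Extended preliminaries}\label{app:prelim}

We use the following known results. All laws are on $\RR^d$ and have finite second moments.

\begin{itemize}
\item[(F1)] \emph{Logarithmic Sobolev inequality} \citep{gross}, in Euclidean form. If $J(P)<\infty$, then for all $\tau>0$,
\[
-h(P)\le\frac\tau2J(P)-d-\frac d2\log(2\pi\tau).
\]
In particular, $\frac d2\log(2\pi e)\le h(Q_*)<\infty$ for $Q_*\in\cQ(K_*,b)$.
\item[(F2)] \emph{HWI inequality} (\citealp{otto}; \citealp[Chapter 10]{ags}). If $J(P)<\infty$, then $h(P')\le h(P)+W_2(P,P')\sqrt{J(P)}$.
\item[(F3)] \emph{Transportation inequality} \citep{talagrand}. If $P'=\cN(x,\tau I_d)$, then $W_2^2(P,P')\le2\tau H(P|P')$.
\item[(F4)] \emph{Empirical measures} \citep[consequence of Theorem 1]{fournier}. If $\EE_{Q_*}|Y|^4\le R^4$, then $\EE W_2^2(Q_n,Q_*)\le c_dR^2n^{-1/c_d}$.
\item[(F5)] \emph{Hadamard's theorem} \citep{gordon}. A $C^1$ map from a Euclidean space to itself is a diffeomorphism if its Jacobian determinant never vanishes and preimages of bounded sets are bounded.
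\end{itemize}

We also use \emph{gluing}. Given a pair $(Z,Y)$ with $Y\sim P$ and another law $P'$, draw $Y'\sim P'$ from an optimal $W_2$ coupling with $Y$, conditionally independently of $Z$ given $Y$. Then $\EE|Y-Y'|^2=W_2^2(P,P')$, and $I(Z;Y')\le I(Z;Y)$ by the data processing inequality.

\section{Proof of results in Section~\ref{sec:loss}}

\subsection{Proof of Proposition~\ref{prop:L}}

(a) The objective in \eqref{eq:Phi} is jointly convex in $(\xi,\omega)$. It is $C^2$, because the first two derivatives of the integrand are bounded by a multiple of $1+|Y|^2$. Modulo constant vectors $\omega$, it is coercive in $\omega$ and its Hessian in $\omega$ is positive definite. So the minimizer is unique modulo constants, and it is $C^1$ in $\xi$ by the implicit function theorem.

Define $\Psi_k\propto e^{\omega_k+\langle\xi_k,\cdot\rangle}$ with this minimizer. The first-order condition is $\EE_Q\Psi_k=1/K$, so $\Psi$ defines an admissible coupling. For every admissible coupling $\pi$,
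\[
I(Z;Y)-\EE\langle\xi_Z,Y\rangle=\EE\,H\big(\pi(\cdot|Y)\,\big|\,\Psi(Y)\big)-\Phi(\xi).
\]
This proves optimality of $\Psi$ and \eqref{eq:GPhi}. The envelope theorem gives $\nabla_{\xi_k}\Phi=\EE_Q[Y\Psi_k]=m_k/K$. The Hessian of a partial minimum is a Schur complement, so
\[
x^\top\nabla^2\Phi\,x=\min_{a\in\RR^K}\EE\Var\big(\langle x_Z,Y\rangle+a_Z\,\big|\,Y\big)
=\min_{a,\psi}\EE\big(\langle x_Z,Y\rangle+a_Z-\psi(Y)\big)^2 .
\]
Minimizing first over $a$ gives \eqref{eq:M}.

(b) Glue the optimal coupling for either law to the other law. The mutual information does not increase. In both directions we have variables $Y\sim Q$ and $Y'\sim Q_*$ with $\EE|Y-\theta_Z|^2\le4\kappa^2$. Hence, with $w=W_2(Q,Q_*)$,
\[
\big|\EE|Y'-\theta_Z|^2-\EE|Y-\theta_Z|^2\big|\le w(4\kappa+w)\le5\kappa w .
\]

(c) Let $q_*$ be the density of $Q_*$. The $k$th cell has density $K\Psi_kq_*$, and $\nabla\log\Psi_k(y)=\xi_k-\bar\xi(y)$, where $\bar\xi(y)=\EE[\xi_Z|Y=y]$. Therefore
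\[
\frac1K\sum_kJ(Q_k)=\EE\big|\nabla\log q_*(Y)+\xi_Z-\bar\xi(Y)\big|^2=J(Q_*)+\EE|\xi_Z-\bar\xi(Y)|^2\le d+\frac{du}{\tau^2}.
\]
The last step compares the conditional expectation $\bar\xi(Y)$ with the predictor $Y/\tau$. By \eqref{eq:excess},
\[
\Ex=\frac{du}{2\tau}+\frac d2\log(2\pi\tau)-\frac1K\sum_kh(Q_k).
\]
Applying (F1) to each cell proves (c).

(d) Let $Y=\theta_Z+\sqrt\tau\,X$, with $X$ standard Gaussian and independent of $Z$, so that $Y\sim Q_{\theta,\tau}$. Let $g(y)=\min_j|y-x_j|$. The first coordinate of $Y$ has density at most $(2\pi\tau)^{-1/2}$, so $\mathbb P(g(Y)\le\sqrt\tau/(2K_*))\le1/2$. Hence $(\EE g(Y)^2)^{1/2}\ge\sqrt\tau/(3K_*)$. Since $g$ is $1$-Lipschitz,
\[
\frac{\sqrt\tau}{3K_*}\le\sqrt b+\gamma\sqrt\tau ,
\]
which gives $\sqrt\tau\le6K_*\sqrt b$.

Next, $I(Z;Y)=h(Q_{\theta,\tau})-\frac d2\log(2\pi e\tau)$. Gluing $(Z,Y)$ to $Q_*$ yields
\[
\Ll_{Q_*}(\theta,\tau)\le\frac d2\log(2\pi\tau)+\frac{(\sqrt d+\gamma)^2}2+I(Z;Y)=h(Q_{\theta,\tau})+\gamma\sqrt d+\frac{\gamma^2}2 .
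\]
By (F2), $h(Q_{\theta,\tau})\le h(Q_*)+\gamma\sqrt{\tau d}\le h(Q_*)+6\gamma K_*\sqrt{bd}$. The claim follows. \qed

\section{Proof of results in Section~\ref{sec:alg}}

\subsection{Proof of Proposition~\ref{prop:descent}}

Keep the coupling of step $t$ fixed. For all $(\theta,\tau)$,
\[
G_Q(\theta,\tau)\le I(Z;Y)+\frac{dv^t+\|m^t-\theta\|^2}{2\tau},
\]
with equality at $(\theta^t,\tau^t)$. The fraction is convex in $(\xi,\beta)=(\theta/\tau,1/\tau)$, since it is $\|\xi\|^2/(2\beta)$ plus a linear function. It equals $du^t/(2\tau^t)$ at $(\theta^t,\tau^t)$ and $d/2$ at $(m^t,v^t)$. The update \eqref{eq:sem} is a convex combination of these two points in the variables $(\xi,\beta)$, which proves \eqref{eq:Gstep}. Adding the convex function $\frac d2\log(2\pi/\beta)$ and repeating the argument proves \eqref{eq:descent}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use Theorems~\ref{thm:volume} and~\ref{thm:rigid}, which are proved independently in Appendix~\ref{app:dyn}.

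\paragraph{Step 0: parameters.} Put
\[
\gamma=\frac\eps{16K_*\sqrt{bd}},\qquad p=\frac{\gamma^2}{68d},\qquad a=\frac{5d}p,\qquad A=\frac\kappa\tmin .
\]
Let $C_1=C_1(d,p,a)$ be given by Theorem~\ref{thm:rigid}, and put
\[
T=2(d\log\kappa+1)A^{C_1},\qquad N=\lceil T/\eta\rceil,\qquad w=W_2(Q,Q_*),\qquad\zeta=\frac{6\kappa w}\tmin .
\]
Tile $\RR^d$ by cubes of diameter $A^{-C_1}$, and let $n_0$ be the number of them that meet $B(0,A/\sqrt p)$. Since $\kappa\ge2$, the quantities $A$, $T$ and $n_0$ are bounded by powers of $\kappa$ whose exponents depend only on $(d,K_*,b,\eps)$. We can therefore choose $C$ so that the hypotheses imply $T\le\kappa^C$, $\eta\le1/2$, $K\ge n_0$, and
\begin{equation}\label{eq:choices}
\zeta\le\frac{\eps^2}{400d},\qquad w\le\frac\gamma2\sqrt\tmin,\qquad (T+1)\big(c_dA^4K^{-1/(2d+3)}+2\eta A^6\big)\le1,
\end{equation}
where $c_d$ is the constant in \eqref{eq:logdet}.

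We always have $\|m^t\|\le\kappa$ and $v^t\le\kappa^2$. By \eqref{eq:sem}, $\theta^{t+1}$ lies on the segment from $\theta^t$ to $m^t$, and $\tau^{t+1}$ lies between $\tau^t$ and $v^t$. So $\|\theta^t\|\le\kappa$ and $\tau^t\le\kappa^2$ for all $t$. Proposition~\ref{prop:L}(b) gives
\begin{equation}\label{eq:stab}
|\Ll_Q-\Ll_{Q_*}|(\theta,\tau)\le\zeta\qquad\text{whenever }\|\theta\|\le\kappa\text{ and }\tau\ge\tmin/2 .
\end{equation}
For $\theta^0\in\Omega$, let $t_0\le\infty$ be the first time at which $\Ex(\theta^t,\tau^t)\le\eps/2$.

\paragraph{Step 1: small variances.} Let $\tau_1=\eps/(4d)$. We claim that if $\|\theta\|\le\kappa$, $\tmin\le\tau\le\tau_1$ and $u\le\tau$, where $u$ is computed from $Q$, then $\Ex(\theta,\tau)\le\eps/2$.

Put $s=\eps/(12d)$ and $\tau'=\tau/(1+s)$. Let $u'_*$ be the value of $u$ for $Q_*$ at $(\theta,\tau')$. An optimal coupling at one variance is a competitor at the other, so
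\[
G_Q(\theta,\tau')-G_Q(\theta,\tau)\le\frac{sdu}{2\tau}\le\frac{sd}2,\qquad
G_{Q_*}(\theta,\tau')-G_{Q_*}(\theta,\tau)\ge\frac{sdu'_*}{2\tau}\ge0 .
\]
With \eqref{eq:stab}, these give $du'_*/\tau\le d+4\zeta/s$. Hence $d(u'_*/\tau'-1)\le ds+8\zeta/s$. By Proposition~\ref{prop:L}(c),
\[
\Ex(\theta,\tau)\le\Ex(\theta,\tau')+\frac d2\log(1+s)\le\frac{d\tau_1}2+\frac{3ds}2+\frac{8\zeta}s\le\frac\eps8+\frac\eps8+\frac\eps4 .
\]

\paragraph{Step 2: the variance does not collapse before $t_0$.} Write $G^t=G_Q(\theta^t,\tau^t)$ and
\[
\bar G=h(Q_*)+d\log\kappa+d-\frac d2\log\big(2\pi\tau_1\kappa^{-2}\big).
\]
We show by induction that
\begin{equation}\label{eq:apriori}
\tau^t\ge\tmin,\qquad G^t\le\bar G,\qquad v^t\ge\tmin\qquad\text{for all }t\le t_0 .
\end{equation}

The second bound implies the third. Indeed, glue the optimal coupling at step $t$ to $Y'\sim Q_*$. Then $I(Z;Y')\le G^t\le\bar G$ and $\EE|Y'-m^t_Z|^2\le d(\sqrt{v^t}+w)^2$. Since Gaussians maximize entropy for a given second moment,
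\[
h(Q_*)-\bar G\le h(Y'|Z)\le\frac d2\log\big(2\pi e(\sqrt{v^t}+w)^2\big).
\]
Thus $(\sqrt{v^t}+w)^2\ge\tau_1e^{-3}\kappa^{-4}\ge4\tmin$, and so $v^t\ge\tmin$.

By \eqref{eq:descent}, \eqref{eq:stab} and the definition of $\Omega$,
\begin{equation}\label{eq:upper}
\Ll_Q(\theta^t,\tau^t)\le h(Q_*)+d\log\kappa+\zeta\qquad\text{for all }t.
\end{equation}
Since $\tau^0\ge\kappa^{-2}$, this gives \eqref{eq:apriori} at $t=0$. Suppose \eqref{eq:apriori} holds at some $t<t_0$. Then $\tau^{t+1}\ge\min(\tau^t,v^t)\ge\tmin$. If $\tau^t\ge\tau_1$, then \eqref{eq:upper} gives $G^t\le\bar G-d/2$, and \eqref{eq:Gstep} gives $G^{t+1}\le\bar G$. If $\tau^t<\tau_1$, then Step 1 and $t<t_0$ force $u^t>\tau^t$, and \eqref{eq:Gstep} gives $G^{t+1}\le G^t$. This completes the induction.

In particular, for $t\le t_0$ we have $\tau^t\in[A^{-1},A]$, $v^t\ge A^{-1}$ and $\|\xi^t\|\le A$.

\paragraph{Step 3: an unsuccessful run is clumped half of the time.} Let $\Omega_0=\{\theta^0\in\Omega:t_0\ge N\}$, and take $\theta^0\in\Omega_0$. By \eqref{eq:excess} and \eqref{eq:stab}, $\Ll_Q(\theta^N,\tau^N)\ge h(Q_*)-\zeta$. Summing \eqref{eq:descent} gives
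\[
\eta\sum_{t<N}\Delta^t\le d\log\kappa+1 .
\]
So $\Delta^t\le A^{-C_1}$ for at least $N/2$ of the times $t<N$, and Theorem~\ref{thm:rigid} applies at each of them. Its second alternative would give
\[
W_2(Q_*,Q_{\theta^t,\tau^t})\le w+\sqrt{17pd\tau^t}\le\gamma\sqrt{\tau^t}.
\]
Proposition~\ref{prop:L}(d) would then give $\Ex(\theta^t,\tau^t)\le\eps/2$, contradicting $t<t_0$. Hence $\xi^t$ is $(p,A/\sqrt p,A^{-C_1},A^{-a})$-clumped at each of these times.

\paragraph{Step 4: the volume of clumped configurations.} Let $\xi$ be clumped with these parameters, with index set $S$. The cube containing $\xi_k$ lies in $B(\xi_k,A^{-C_1})$. So the points $\xi_k$, $k\in S$, lie in a union $U$ of some of the $n_0$ cubes, with $\vol U\le A^{-a}$.

Let $\mathcal B$ be the union, over all such $U$ and all $S$ with $|S|\ge pK$, of the sets
\[
\{\xi:\ \|\xi\|\le A,\ \xi_k\in U\text{ for }k\in S\}.
\]
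There are at most $2^{n_0+K}\le4^K$ such sets. The indicator of $\|\xi\|\le A$ is at most $\exp(K-\sum_k|\xi_k|^2/A^2)$. Integrating this product,
\[
\vol\mathcal B\le4^Ke^KA^{-apK}(\pi A^2)^{dK/2}\le A^{-3dK}.
\]
Here we used $ap=5d$ and $A\ge400$.

\paragraph{Step 5: pulling back.} Let $\theta^0\in\Omega_0$, $\xi^0=\theta^0/\tau^0$ and $t<N$. Apply \eqref{eq:logdet} with $B=A$ along the trajectory. By Step 2, \eqref{eq:choices} and $N\eta\le T+1$, the $t$-fold iterate $F^t$ satisfies $\det DF^t(\xi^0)\ge e^{-K}$. Since $F^t$ is injective, the change of variables formula gives
\[
\vol\{\theta^0\in\Omega_0:\xi^t\in\mathcal B\}\le(\tau^0)^{dK}e^K\vol\mathcal B .
\]
Sum over $t<N$. By Step 3, every point of $\Omega_0$ is counted at least $N/2$ times. Hence
\[
\vol\Omega_0\le2e^KA^{-2dK}\le\kappa^{-dK}.
\]

For $\theta^0\in\Omega\setminus\Omega_0$ we have $t_0\le N-1\le\kappa^C/\eta$. If $t\ge t_0$ and $\tau^t\ge\tmin$, then \eqref{eq:descent} and \eqref{eq:stab} give $\Ex(\theta^t,\tau^t)\le\eps/2+2\zeta\le\eps$. If $Q=Q_*$, then \eqref{eq:descent} alone gives the bound for all $t\ge t_0$. \qed

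\subsection{Proof of Corollary~\ref{cor:sample}}

Apply Theorem~\ref{thm:main} conditionally on the sample, with $\kappa=3\sqrt d\,R/\delta\le(R/\delta)^{c_d}$. Every possible start has $\|\theta^0\|\le\sqrt d$, and \eqref{eq:init} gives $\Ex(\theta^0,R^2)\le d\log(eR)$. So every start lies in $\Omega$. The start has density one, so it is exceptional with probability at most $\kappa^{-dK}\le\delta/3$.

By Markov's inequality, the fourth moment condition on $Q_n$ fails with probability at most $\delta/3$. By (F4), the same holds for the condition on $W_2(Q_n,Q_*)$ once $n$ exceeds a suitable power of $\kappa$. Finally, $\tau^{t_0}\ge\tmin$, so the returned iterate has index at least $t_0$. \qed

\subsection{Proof of Proposition~\ref{prop:em}}

(a) Let $I_\pm=[\pm R-r,\pm R+r]$. By the Gaussian tail bound and Hoeffding's inequality, with the stated probability all observations lie in $I_-\cup I_+$, and each interval contains at least a third of them.

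We show that every center stays within $2r$ of the point $\pm R$ near which it started, and that $\tau\le4r^2$. Suppose this holds at some step, and let $\theta_k$ be near $R$. Each side has at least $K/4$ centers, so
\[
\Psi_k\ge\frac1Ke^{-9r^2/2\tau}\ \text{ on }I_+,\qquad \Psi_k\le\frac4Ke^{-(197^2-9)r^2/2\tau}\ \text{ on }I_- .
\]
Hence $Q_k(I_-)\le8e^{-4800}$, and $\EE_{Q_k}(Y-R)^2\le r^2+8e^{-4800}(201r)^2\le4r^2$. The same argument applies on the other side. So each $m_k$ is within $2r$ of the corresponding point $\pm R$, and $v\le4r^2$. The update \eqref{eq:sem} preserves these bounds.

Consequently $Q_{\theta^t,\tau^t}$ gives mass at most $0.26$ to the negative half-line, while $Q_*$ gives it mass $1/2$. Pinsker's inequality gives $H(Q_*|Q_{\theta^t,\tau^t})\ge2(0.24)^2>1/10$.

(b) Choose $\alpha\in[1/4,3/4]$ to be an odd multiple of $1/(2K)$, and suppose $\Ex(\theta,\tau)\le1/288$. By \eqref{eq:excess} and (F3),
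\[
W_2^2(Q_*,Q_{\theta,\tau})\le\frac1K\sum_kW_2^2\big(Q_k,\cN(\theta_k,\tau)\big)\le\frac\tau{144}.
\]
Since $Q_*\in\cQ(2,1)$, Proposition~\ref{prop:L}(d) gives $\sqrt\tau\le12$. The last display then gives $\sqrt u\le13$.

Let $X\in\{-R,R\}$ be the true center of $Y$. Then $\EE(X-\theta_Z)^2\le14^2$. On the other hand, $\mathbb P(\theta_Z<0)$ is a multiple of $1/K$. So with probability at least $1/(2K)$ exactly one of $X$ and $\theta_Z$ is negative, and then $|X-\theta_Z|\ge R$. Thus $K\ge R^2/392$, a contradiction. \qed

\section{Proof of results in Section~\ref{sec:dyn}}\label{app:dyn}

\subsection{Proof of Theorem~\ref{thm:volume}}

\paragraph{The trace bound.} Let $\Gamma_{ki}$ be the diagonal entry of $\Gamma$ for coordinate $i$ of center $k$, and let $\mathcal V(\psi)=\sum_l\Var_{Q_l}(\psi)$. By \eqref{eq:M},
\begin{equation}\label{eq:Gamma}
\Gamma_{ki}=\sup_\psi\big\{2\Cov_{Q_k}(Y_i,\psi)-\mathcal V(\psi)\big\}.
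\end{equation}
We show that a function which varies on one cell must also vary on many similar cells.

Let $L=K^{1/(2d+3)}$. Call $k$ \emph{regular} if $|\xi_k|\le L$ and $Q_k(|Y|>L)\le1/2$. By Markov's inequality, at most a fraction $3B^2/L^2$ of the indices are irregular. Since $\sum_i\Gamma_{ki}\le\EE_{Q_k}|Y|^2$, the Cauchy--Schwarz inequality shows that they contribute at most $\sqrt3B^3/L$ to $K^{-1}\tr\Gamma$.

Partition $B(0,L)$ into at most $c_dL^{2d}$ sets of diameter at most $1/L$. This divides the regular indices into classes according to the position of $\xi_k$. Let $n_k$ be the size of the class of $k$. If $k$ and $l$ are in the same class, then $dQ_k/dQ_l=c\,e^{\langle\xi_k-\xi_l,y\rangle}$ for some $c>0$. Integrating over $|y|\le L$ gives $c\le2e$. Hence
\begin{equation}\label{eq:ratio}
\frac{dQ_k}{dQ_l}(y)\le2e^2\qquad\text{for }|y|\le L .
\end{equation}

Let $Y,Y'$ be independent with law $Q_k$, and let $E$ be the event that both have norm at most $L$. Put
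\[
a_{ki}=\tfrac12\EE[(Y_i-Y_i')^21_E],\qquad o_{ki}=\tfrac12\EE[(Y_i-Y_i')^21_{E^c}].
\]
Then $\sum_ia_{ki}\le2L^2$ and $\sum_io_{ki}\le4\EE_{Q_k}|Y|^3/L$. Applying \eqref{eq:ratio} to both variables and averaging over $l$ in the class of $k$ gives
\[
\tfrac12\EE[(\psi(Y)-\psi(Y'))^21_E]\le4e^4\,\mathcal V(\psi)/n_k .
\]
Now write $\Cov_{Q_k}(Y_i,\psi)=\frac12\EE[(Y_i-Y_i')(\psi(Y)-\psi(Y'))]$, and apply the Cauchy--Schwarz inequality on $E$ and on $E^c$:
\[
\Cov_{Q_k}(Y_i,\psi)\le\Big(\sqrt{4e^4a_{ki}/n_k}+\sqrt{o_{ki}}\Big)\sqrt{\mathcal V(\psi)} .
\]
By \eqref{eq:Gamma}, $\Gamma_{ki}\le8e^4a_{ki}/n_k+2o_{ki}$. The sum of $1/n_k$ over regular indices is the number of nonempty classes. Therefore
\[
\frac1K\tr\Gamma\le\frac{16e^4c_dL^{2d+2}}K+\frac{(8+\sqrt3)B^3}L .
\]
Since $L^{2d+2}/K=1/L$, this proves \eqref{eq:trace}.

\paragraph{The determinant.} We have $v=(\EE_Q|Y|^2-\|m\|^2)/d$. Differentiating,
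\[
DF=(1-\eta)I+\eta PM,\qquad P=\frac1v\Big(I+\frac{2}{Kdv}\,mm^\top\Big)\succeq\frac1vI .
\]
The matrices $PM$ and $M^{1/2}PM^{1/2}$ have the same characteristic polynomial, and the latter dominates $M/v$. Let $\lambda_j\ge0$ be the $Kd$ eigenvalues of $M/v$. Then
\[
\det DF\ge\prod_j\big(1+\eta(\lambda_j-1)\big)>0 .
\]
Since $\tr\Sigma=Kdv$, we have
\[
\sum_j(\lambda_j-1)=-\frac{\tr\Gamma}v .
\]
Since $0\preceq M\preceq\Sigma$ and $dv\le B^2$, we also have
\[
\sum_j(\lambda_j-1)^2\le Kd+\frac{\tr\Sigma^2}{v^2}\le\frac{2KB^4}{v^2}.
\]
The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with \eqref{eq:trace}, proves \eqref{eq:logdet}.

\paragraph{Invertibility.} We have shown that $\det DF>0$ everywhere. By (F5), it remains to check that $\xi$ is bounded when $F(\xi)$ is. Let $\xi_k^\circ=\xi_k-K^{-1}\sum_l\xi_l$. A common shift of the $\xi_k$ does not change the responsibilities, so $m(\xi)=m(\xi^\circ)$ and $v(\xi)=v(\xi^\circ)$. Convexity of $\Phi$ gives $\langle\xi^\circ,m(\xi^\circ)\rangle\ge\langle\xi^\circ,m(0)\rangle=0$. Thus
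\[
\langle\xi^\circ,F(\xi)\rangle\ge(1-\eta)|\xi^\circ|^2 ,
\]
so $\xi^\circ$ is bounded. The function $v$ is continuous, and it is positive because each cell is equivalent to $Q$. Hence $m/v$ is bounded, and so is $\xi=(F(\xi)-\eta m/v)/(1-\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

In this proof, $c_1,c_2,c_3\ge1$ are constants that depend only on $(d,p)$.

\paragraph{Step 0: parameters.} There are an integer $q\ge2$ and $\lambda\in(0,1)$, depending only on $(d,p)$, with the following property. If all cumulants of orders $1,\dots,q$ of a law $P$ exist and are within $\lambda$ of those of $\cN(0,I_d)$, then
\begin{equation}\label{eq:moments}
W_2^2\big(P,\cN(0,I_d)\big)\le p\qquad\text{and}\qquad\EE_P|Y|^2\ge(1-p)d .
\end{equation}
Otherwise there would be a sequence of laws violating \eqref{eq:moments} whose moments of every order converge to the Gaussian ones. By the method of moments it would converge weakly, and hence in $W_2$ because second moments converge. This is a contradiction.

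Put $V=A^{-a}$, $L=A/\sqrt p$ and $\Lambda_0=4AL^2$. With the constants that appear in Steps 1 and 2, define in turn
\[
\rho=\frac V{2c_1L^{d-1}},\qquad D=c_2\Big(\frac{\Lambda_0}\rho\Big)^{q+1},\qquad
\delta_q=\min\Big\{\lambda A^{-q/2},\frac V{2c_3L^dD}\Big\},
\]
and $\delta_{j-1}=\delta_j^3$ for $j=q,\dots,2$. Each of these numbers lies between two powers of $A$ whose exponents depend only on $(d,p,a)$. So we can choose $C_1$ such that $s=A^{-C_1}$ satisfies
\[
s\le\min\Big\{\rho,\frac{\delta_1}{2\sqrt d\,D}\Big\},
\]
and such that $\Delta\le A^{-C_1}$ and $\tau\le A$ imply
\begin{equation}\label{eq:near}
\|m-\theta\|^2\le p\delta_1^2\qquad\text{and}\qquad u\le(1+p)\tau .
\end{equation}
Let $S_0=\{k:|\xi_k|\le L,\ |m_k-\theta_k|\le\delta_1\}$. By Markov's inequality, $|S_0|\ge(1-2p)K$.

\paragraph{Step 1: an exponential family.} Define
\[
\Lambda(z)=\log\int\frac{e^{\langle z,y\rangle}}{\sum_le^{\omega_l+\langle\xi_l,y\rangle}}\,dQ(y),\qquad f(z)=\Lambda(z)-\frac\tau2|z|^2 .
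\]
The function $\Lambda$ is convex and finite at each $\xi_k$. Where it is finite, let $P_z$ be the law whose density with respect to $Q$ is proportional to the integrand. Then $P_{\xi_k}=Q_k$. In the interior of its domain $\Lambda$ is smooth, and its derivatives are the cumulants of $P_z$. So if $\xi_k$ is interior, the derivatives of $f$ at $\xi_k$ are the differences between the cumulants of $Q_k$ and those of $\cN(\theta_k,\tau I_d)$.

Let $\cH$ be the convex hull of $\{\xi_k:k\in S_0\}$, and let $\cH_\rho=\{z:B(z,\rho)\subseteq\cH\}$, a convex and possibly empty set. For $k\in S_0$ we have $|m_k|\le2AL$. Jensen's inequality gives, for $z\in\cH$,
\[
\Lambda(z)\ge\Lambda(\xi_k)+\langle z-\xi_k,m_k\rangle\ge\Lambda(\xi_k)-\Lambda_0 .
\]
By convexity, $\Lambda\le\max_{k\in S_0}\Lambda(\xi_k)$ on $\cH$. So the oscillation of $\Lambda$ on $\cH$ is at most $\Lambda_0$.

For $z\in\cH_\rho$ it follows that $\EE_{P_z}e^{\pm\rho Y_i}\le e^{\Lambda_0}$, and by Jensen's inequality $\EE_{P_z}e^{\pm\rho Y_i/\Lambda_0}\le e$. Hence $\EE_{P_z}|Y_i|^j\le2e\,j!\,(\Lambda_0/\rho)^j$. A cumulant of order $j$ is a fixed linear combination of products of moments of total order $j$. So, for a suitable $c_2$,
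\begin{equation}\label{eq:derivs}
|\partial^\alpha f|\le D\quad\text{on }\cH_\rho,\qquad2\le|\alpha|\le q+1 .
\end{equation}

\paragraph{Step 2: non-Gaussian cells occupy little volume.} Call $k\in S_0$ \emph{good} if $\xi_k\in\cH_{2\rho}$ and $|\partial^\alpha f(\xi_k)|\le\delta_{|\alpha|}$ for $1\le|\alpha|\le q$. Let $S$ be the set of indices in $S_0$ that are not good. We claim that
\begin{equation}\label{eq:thin}
\vol\bigcup_{k\in S}B(\xi_k,s)\le V .
\end{equation}

If $\xi_k\notin\cH_{2\rho}$, then $B(\xi_k,s)$ lies within distance $3\rho$ of the boundary of $\cH$. Since $\cH$ is a convex subset of $B(0,L)$ and surface area is monotone on convex sets, this neighborhood has volume at most $c_1\rho L^{d-1}=V/2$.

Now let $k\in S$ with $\xi_k\in\cH_{2\rho}$. Let $j$ be the lowest order at which a derivative bound fails. Then $j\ge2$, because $\nabla f(\xi_k)=m_k-\theta_k$. So there are $g=\partial^\alpha f$ with $|\alpha|=j-1$ and a coordinate $i$ such that $|g(\xi_k)|\le\delta_{j-1}$ and $|\partial_ig(\xi_k)|>\delta_j$. By \eqref{eq:derivs} and the choice of $s$, the ball $B(\xi_k,s)$ is contained in
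\[
E_{\alpha,i}=\{z\in\cH_\rho:\ |g(z)|\le2\delta_{j-1},\ |\partial_ig(z)|\ge\delta_j/2\}.
\]

A line parallel to the $i$th axis meets $\cH_\rho$ in a segment of length at most $2L$. Divide it into at most $9LD/\delta_j$ intervals of length at most $\delta_j/(4D)$. On an interval that meets $E_{\alpha,i}$, \eqref{eq:derivs} gives $|\partial_ig|\ge\delta_j/4$ throughout. So $g$ is monotone there, and $E_{\alpha,i}$ occupies a length at most $16\delta_{j-1}/\delta_j=16\delta_j^2$. The total length on the line is at most $144LD\delta_j\le144LD\delta_q$.

By Fubini's theorem and summation over $(\alpha,i)$, the sets $E_{\alpha,i}$ have total volume at most $c_3L^dD\delta_q\le V/2$. This proves \eqref{eq:thin}.

\paragraph{Step 3: conclusion.} If $|S|\ge pK$, then $\xi$ is clumped by \eqref{eq:thin}. Otherwise at least $(1-3p)K$ indices are good. For a good $k$ and $Y\sim Q_k$, the cumulants of $(Y-\theta_k)/\sqrt\tau$ up to order $q$ are within $\delta_qA^{q/2}\le\lambda$ of the standard Gaussian ones. By \eqref{eq:moments},
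\[
W_2^2\big(Q_k,\cN(\theta_k,\tau I_d)\big)\le p\tau,\qquad\EE_{Q_k}|Y-\theta_k|^2\ge(1-p)d\tau .
\]
The second bound and \eqref{eq:near} control the remaining cells:
\[
\frac1K\sum_{k\text{ not good}}\EE_{Q_k}|Y-\theta_k|^2\le(1+p)d\tau-(1-3p)(1-p)d\tau\le5pd\tau .
\]
For these cells we use $W_2^2(Q_k,\cN(\theta_k,\tau I_d))\le2\EE_{Q_k}|Y-\theta_k|^2+2d\tau$. Since $Q=K^{-1}\sum_kQ_k$, convexity of $W_2^2$ gives
\[
W_2^2(Q,Q_{\theta,\tau})\le p\tau+10pd\tau+6pd\tau\le17pd\tau .
\]
This is the second alternative. \qed

\section{Proof of results in Section~\ref{sec:stat}}

\subsection{Proof of Proposition~\ref{prop:bad}}

Write $Q_*=\mu\otimes\nu$, and allow $\mu$ to be any law with mean $0$ and variance $s$. At the given point the responsibilities do not depend on $y_1$ or on $\mu$. They are the posterior probabilities of the mixture $\nu$, so $Q_k=\mu\otimes\cN(z_k,sI_{d-1})$. For the $\mu$ in the statement, $h(\mu)\le\log2+\frac12\log(2\pi e)$, and \eqref{eq:excess} gives
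\[
\Ex=H\big(\mu|\cN(0,s)\big)=\tfrac12\log(2\pi es)-h(\mu)\ge\log(R/2).
\]

By \eqref{eq:GPhi}, the gradient and Hessian of the loss at this point are determined by $\EE|Y|^2$, $m$ and $M$. These depend on $\mu$ only through its first two moments. For $M$, this holds because $\Var(\langle x_Z,Y\rangle+a_Z\,|\,Y)$ is a quadratic polynomial in $Y_1$ whose coefficients depend only on the other coordinates.

We may therefore compute the gradient and Hessian with $\mu=\cN(0,s)$. The data law is then $Q_{\theta,s}$. By \eqref{eq:excess}, the excess loss dominates the relative entropy, and both vanish at $(\theta,s)$. So the gradient is zero, and the Hessian dominates the Fisher information matrix of the model \eqref{eq:model}.

That matrix is positive definite. Indeed, suppose the derivative of the density vanishes in a direction $(a_1,\dots,a_K,a_0)$. Taking Fourier transforms,
\[
\sum_k\big(\mathrm i\langle a_k,x\rangle-a_0|x|^2/2\big)e^{\mathrm i\langle\theta_k,x\rangle}=0\qquad\text{for all }x .
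\]
Exponentials with distinct frequencies are linearly independent over the polynomials, so the direction is zero. \qed

\subsection{Proof of Proposition~\ref{prop:landscape}}

Differentiating \eqref{eq:GPhi} gives
\[
\nabla_{\theta_k}\Ll=\frac{\theta_k-m_k}{K\tau},\qquad\partial_\tau\Ll=\frac{d(\tau-u)}{2\tau^2},\qquad\nabla^2_{\theta\theta}\Ll=\frac{\tau I-M}{K\tau^2}.
\]
So at a local minimum of $\Ll+\frac{d\delta}2\log\tau$, for any $\delta\ge0$,
\[
m=\theta,\qquad u=v=(1+\delta)\tau,\qquad\Sigma-\tau I\preceq\Gamma .
\]
Also $\|\xi\|=\|m\|/\tau\le\kappa/\tau$, so \eqref{eq:trace} applies with $B=\kappa\max(1,1/\tau)$.

(a) Take $\delta=0$. The matrix $\Sigma-\tau I$ has trace zero. Since $\Gamma\succeq0$, its positive eigenvalues sum to at most $\tr\Gamma$. Its trace norm is therefore at most $2\tr\Gamma$, and \eqref{eq:trace} gives the claim.

(b) Taking traces gives $d\delta\tau\le K^{-1}\tr\Gamma\le c_dB^3\delta^5$. Hence $\min(\tau,\tau^4)\le c_d\kappa^3\delta^4$, and so $\tau\le c_d\kappa^3\delta$. Proposition~\ref{prop:L}(c) then gives $\Ex\le d\tau/2+d\delta\le c_d\kappa^3\delta$, after enlarging $c_d$. \qed

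\end{document}
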